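\documentclass[12pt,onecolumn,draftcls]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newcommand{\W}{\mathcal W}
\newcommand{\K}{\mathcal K}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{An Exact Convergence Criterion for the Distributed Projected Subgradient Algorithm under a Prescribed Switching Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the distributed projected subgradient algorithm with switching row stochastic weights. Li, Chen, Lou and Hong proved that it succeeds under all uniformly jointly strongly connected graph sequences exactly when the local costs share a minimizer. We give the corresponding criterion for each prescribed, strongly connected, finite-state switching rule. The rule determines a compact convex set of weight vectors. For non-increasing stepsizes, the algorithm converges under every admissible sequence if and only if the associated weighted sums of the costs share a minimizer. Necessity holds for all convex problems. Sufficiency holds for piecewise smooth problems, for strictly convex problems, and for all convex problems if the weight set is a polytope. An example with two matrices shows that it fails without some such hypothesis. We also identify the possible limits and treat non-monotone stepsizes. Whether a finite rule gives convergence for all costs is decidable in polynomial time, whereas for given linear costs on an interval the question is undecidable. Finally, the criterion disproves the assertion that quasi-periodic switching between two graphs always gives convergence.
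\end{abstract}

\section{Introduction}
In distributed convex optimization, agents minimize a sum of private costs by exchanging estimates with their neighbors. The subgradient method of \cite{NO} and its projected version \cite{NOP} solve this problem when the weight matrices are doubly stochastic. With a fixed matrix that is only row stochastic, the costs are reweighted by its Perron vector \cite{LRS}. When such matrices switch, the iterates need not converge at all.

Much of the work on unbalanced networks removes the bias by changing the algorithm, for example through push-sum \cite{NOl}, rescaled subgradients \cite{MA,Xia}, or other corrections designed for row stochastic weights \cite{LSY}. Sufficient conditions for reaching the optimum along a given matrix sequence are developed in \cite{CKY}.

For the unmodified algorithm under switching, the strongest results known to us are those of Li, Chen, Lou and Hong \cite{LCLH}, whose arXiv numbering we follow. Their Theorem 2 says that the algorithm succeeds under \emph{all} uniformly jointly strongly connected (UJSC) sequences if and only if the local costs have a common minimizer. The necessity argument chooses the weight matrices freely, so it says nothing about a network whose matrices are given. For that situation, their Theorem 1 gives a sufficient condition for non-convergence, their Theorem 3 treats a single periodic sequence, and their Theorem 4 concerns quasi-periodic sequences.

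In this paper, both the matrices and the rule by which they may switch are prescribed. The contributions are the following.
\begin{itemize}
\item We give necessary and sufficient conditions on the costs for convergence, and for convergence to an optimal solution, under all admissible sequences (Theorem \ref{th:main}). For non-increasing stepsizes, Theorems 1--3 of \cite{LCLH} all follow from this result. Theorem \ref{th:steps} covers arbitrary stepsizes.
\item We reduce convergence for all costs to a system of linear equations (Theorem \ref{th:test}). We also show that the case of two graphs in Theorem 4 of \cite{LCLH} is incorrect.
\item We show that the regularity hypothesis in our criterion cannot be deleted, and that no algorithm can decide the criterion for given costs in general (Theorem \ref{th:limits}).
\end{itemize}

Several tools come from other work. Quadratic functions weighted by absolute probability vectors are standard in consensus theory \cite{TN,NL}. Our weight set is a rotation set in the sense of symbolic dynamics, and closing orbits and selecting minimizing orbits are familiar devices there \cite{Zie,Jen}. Theorem \ref{th:test} is a finite-dimensional form of the periodic orbit theorem of Liv\v sic \cite{Liv}. Trapping the iterates near a cluster point is modeled on the theory of products of finitely many paracontractions \cite{EKN}. The undecidability proof uses a restart construction, as does the proof that exact long-run values of ergodic unobservable Markov decision processes are undecidable \cite{CLSZ}. The main new step is a one-sided summation estimate on polyhedral cones (Lemma \ref{le:cone}). It yields convergence of the iterates even though the averaged weights need not converge.

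Section II collects preliminaries and Section III states the problem. The results appear in Section IV and are proved in Section V. Section VI contains examples, and Section VII concludes.

\textbf{Notations:} A prime denotes transposition, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|_\infty$ is the maximum absolute row sum of a matrix. We write $\one$ for the all-ones vector and $e_i$ for the $i$-th unit vector. Inequalities between vectors are entrywise, and time intervals consist of integers.

\section{Preliminary knowledge}
This section records the known facts that we use.

\subsection{Convex analysis}
For a closed convex set $X$, let $P_X$ be the projection onto $X$ and $N_X(x)$ the normal cone at $x$. The subdifferential of $f$ is $\partial f$. The dual cone of a set $\mathcal P\subset\mathbb R^n$ is
$$\mathcal P^+=\{u~|~w'u\ge0\text{ for all }w\in\mathcal P\}.$$
A convex cone is polyhedral if and only if it is finitely generated, and the dual cone of a polytope is polyhedral. We need the following case of Hoffman's error bound \cite{Hof}.

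\begin{lemma}\label{le:hof}
Let $U$ be a matrix and $\K=\{U\theta~|~\theta\ge0\}$. There is $c>0$ such that, for all $u\in\K$ and $\theta\ge0$, some $\tilde\theta\ge0$ satisfies $U\tilde\theta=u$ and $|\tilde\theta-\theta|\le c|u-U\theta|$.
\end{lemma}

\subsection{Graph theory}
Let $\mathcal V=\{1,\dots,n\}$ with $n\ge2$. A nonnegative vector with sum one is called stochastic, and so is a matrix with stochastic rows. The graph of $A=[a_{ij}]$ contains the edge $(j,i)$ when $a_{ij}>0$.

Let $B\ge1$ be an integer and $\eta\in(0,1)$. Stochastic matrices $A(k)$, $k\ge0$, form a \emph{$(B,\eta)$-sequence} if all diagonal entries and all nonzero entries are at least $\eta$, and the union of any $B$ consecutive graphs is strongly connected. By a UJSC sequence we mean a $(B,\eta)$-sequence for some $B$ and $\eta$. Put $\Phi(t,s)=A(t-1)\cdots A(s)$ and $\Phi(s,s)=I$. The next lemma is standard; see \cite{NO}.

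\begin{lemma}\label{le:mix}
There are $C_0>0$ and $\lambda\in(0,1)$, depending only on $n,B,\eta$, such that every $(B,\eta)$-sequence has stochastic vectors $\pi(s)$ satisfying, for $t\ge s\ge0$,
$$\|\Phi(t,s)-\one\pi(s)'\|_\infty\le C_0\lambda^{t-s},\quad \pi(s)'=\pi(s+1)'A(s),\quad \pi_i(s)\ge\beta\triangleq\eta^{(n-1)B}.$$
\end{lemma}

In particular, if two $(B,\eta)$-sequences agree on $[s,t)$, then their vectors satisfy
\begin{equation}\label{eq:forget}
|\pi(k)-\tilde\pi(k)|\le2C_0\lambda^{t-k},\qquad s\le k\le t.
\end{equation}
For a sequence of period $p$, $\pi(k)$ is the Perron vector of $\Phi(k+p,k)$, that is, its unique stochastic left eigenvector for the eigenvalue one.

\section{Formulation and algorithm}
Agent $i\in\mathcal V$ knows a cost $f_i$ and a common set $X\subset\mathbb R^m$. The problem is
\begin{equation}\label{eq:pro}
\min~\sum_{i\in\mathcal V}f_i(x),\quad{\rm s.t.}~x\in X,
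\end{equation}
and the algorithm of \cite{NOP} is
\begin{equation}\label{eq:alg}
v_i(k)=\sum_{j\in\mathcal V}a_{ij}(k)x_j(k),\qquad
x_i(k+1)=P_X\big(v_i(k)-\alpha_kd_i(k)\big),
\end{equation}
with $d_i(k)\in\partial f_i(v_i(k))$. Let $X^*$ be the solution set of (\ref{eq:pro}). With $F=[f_1,\dots,f_n]'$, define for each stochastic vector $w$
$$X_w^*={\rm argmin}_{x\in X}\,w'F(x),\qquad X_i^*=X^*_{e_i}.$$
These sets may be empty.

A \emph{switching rule} $\mathcal R$ consists of a finite set $\mathcal Q$ of states and, for each pair $q,\tilde q\in\mathcal Q$, a compact and possibly empty set $\mathcal A_{q\tilde q}$ of stochastic matrices. A \emph{transition} is a triple $(q,A,\tilde q)$ with $A\in\mathcal A_{q\tilde q}$. A \emph{path} is a succession of transitions, each starting where the previous one ends. A \emph{cycle} is a nonempty finite path that returns to its initial state; it may repeat states. A matrix sequence is \emph{admissible} if it is read along an infinite path, starting from any state.

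\begin{assumption}\label{as:cost}
(Costs) The set $X$ is nonempty, closed and convex. Each $f_i$ is convex on an open convex set containing $X$, and its subgradients at points of $X$ have norm at most $L>0$.
\end{assumption}

\begin{assumption}\label{as:rule}
(Switching Rule) Some cycle visits every state. There are $B$ and $\eta$ such that every admissible sequence is a $(B,\eta)$-sequence.
\end{assumption}

\begin{assumption}\label{as:step}
(Stepsizes) $\alpha_k>0$, $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$.
\end{assumption}

\begin{remark}\label{re:rules}
Free switching among given matrices is a rule with one state. Periodic switching uses states arranged in a ring. Quasi-periodic switching \cite{LCLH}, in which each block of length $p$ uses $A_1,\dots,A_p$ once each in any order, takes as its state the set of indices already used in the current block. For $\eta\le1/n$, the class of all $(B,\eta)$-sequences is also a rule. Its state records the last $B-1$ graphs, and any two states can be joined by inserting a complete graph.
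\end{remark}

A \emph{run} is a solution of (\ref{eq:alg}) from any initial time, with any initial estimates in $X$ and any choice of subgradients. An iteration started outside $X$ becomes a run after one step. A run \emph{converges} if all $x_i(k)$ tend to one point. We say that (\ref{eq:alg}) is \emph{convergent under $\mathcal R$} if every run under every admissible sequence converges. It \emph{achieves a solution under $\mathcal R$} if, in addition, all limits lie in $X^*$. The result we improve is Theorem 2 of \cite{LCLH}.

\begin{proposition}\label{pr:old}
Under Assumptions \ref{as:cost} and \ref{as:step}, algorithm (\ref{eq:alg}) converges to a point of $X^*$ for all UJSC sequences and all initial estimates if and only if $\bigcap_{i\in\mathcal V}X_i^*\ne\emptyset$.
\end{proposition}

For a given rule $\mathcal R$, we ask the following.
\begin{itemize}
\item For which costs is (\ref{eq:alg}) convergent, and when does it achieve a solution?
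\item When is it convergent regardless of the costs?
\item Can these properties be checked by a finite computation?
\end{itemize}

\section{Main results}
We first attach a set of weights to the rule and state the criterion. We then discuss how to test it and where it stops being valid.

\subsection{Basic results}
Let $\gamma$ be a cycle of length $|\gamma|$, and let $\pi(k)$ belong to the sequence that repeats $\gamma$ forever. Define
$$\mu_\gamma=\pi(0),\qquad w_\gamma=\frac1{|\gamma|}\sum_{k=1}^{|\gamma|}\pi(k).$$
Thus $w_\gamma$ is the average of Perron vectors found in Theorem 3 of \cite{LCLH}. The \emph{weight set} of $\mathcal R$ and its common solution set are
$$\W=\overline{\rm conv}\{w_\gamma~|~\gamma\text{ a cycle}\},\qquad X_{\mathcal R}^*=\bigcap_{w\in\W}X_w^*.$$
The set $\W$ is compact and consists of positive stochastic vectors. For fixed $z$, the set $\{w~|~z\in X_w^*\}$ is closed and convex. Hence $X_{\mathcal R}^*=\bigcap_\gamma X^*_{w_\gamma}$, and any family of cycles whose weights are dense among all cycle weights gives the same intersection.

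The next lemma shows that cycles also describe aperiodic sequences, with an error that does not grow with time.

\begin{lemma}\label{le:close}
Let Assumption \ref{as:rule} hold, and put $K=2|\mathcal Q|+2C_0/(1-\lambda)$. For every admissible sequence and all $s<t$, there is a cycle $\gamma$ with $|\sum_{k=s}^{t-1}(\pi(k+1)-w_\gamma)|\le K$. Consequently,
\begin{equation}\label{eq:lower}
\sum_{k=s}^{t-1}\pi(k+1)'u\ge-K|u|,\qquad\forall u\in\W^+.
\end{equation}
\end{lemma}

\subsection{Condition for convergence}
Sufficiency requires one further hypothesis.

\begin{assumption}\label{as:reg}
(Regularity) At least one of the following holds.
\begin{enumerate}[(a)]
\item For all $x\in X$, the sets $\partial f_i(x)$, $i\in\mathcal V$, and $N_X(x)$ are polyhedral.
\item For all $w\in\W$, the set $X_w^*$ has at most one point.
\item $\W$ is a polytope.
\item $\bigcap_{i\in\mathcal V}X_i^*\neq\emptyset$.
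\end{enumerate}
\end{assumption}

Case (a) covers costs built from differentiable convex functions by finite sums and maxima, when $X$ is a polyhedron or is given by finitely many differentiable convex inequalities with a Slater point. It includes every problem with $m=1$ and the constrained LASSO problem in \cite{LCLH}. Case (b) holds as soon as one $f_i$ is strictly convex. Case (c) always holds when $n=2$.

\begin{theorem}\label{th:main}
Let Assumptions \ref{as:cost}--\ref{as:step} hold, and let $\{\alpha_k\}$ be non-increasing.
\begin{enumerate}[(i)]
\item From any state there starts an admissible sequence, independent of the costs and of $X$, under which every convergent run has its limit in $X_{\mathcal R}^*$. If $X_{\mathcal R}^*=\emptyset$, no run converges under this sequence.
\item Under Assumption \ref{as:reg}, algorithm (\ref{eq:alg}) is convergent under $\mathcal R$ if and only if $X_{\mathcal R}^*\ne\emptyset$. In that case, the limits of all runs form a dense subset of $\bigcup_{w\in\W}X_w^*$.
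\item Under Assumption \ref{as:reg}, it achieves a solution under $\mathcal R$ if and only if
$$\bigcap_{w\in\W}X_w^*\ne\emptyset\qquad\text{and}\qquad\bigcup_{w\in\W}X_w^*\subset X^*.$$
\end{enumerate}
\end{theorem}

\begin{remark}
For non-increasing stepsizes, Theorem \ref{th:main} implies Proposition \ref{pr:old}. If $\bigcap_iX_i^*\ne\emptyset$, then $X_w^*=X^*=\bigcap_iX_i^*$ for every positive $w$, and (iii) applies to the last rule in Remark \ref{re:rules}. Conversely, apply (i) to free switching among the matrices $\one w'$ with $w=(1-\kappa)e_i+\kappa\one/n$, $i\in\mathcal V$, where $0<\kappa<1$. The $n$ weighted costs then have a common minimizer. Their sum is $\sum_if_i$, so every point of $X^*$ minimizes each of them. Now let $\kappa\to0$.

Theorem 1 of \cite{LCLH} follows from (i) by considering cycles of length one. Section VI shows that longer cycles cannot be ignored. If $X$ is compact, Helly's theorem shows that $X^*_{\mathcal R}=\emptyset$ is always witnessed by at most $m+1$ cycles.
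\end{remark}

Non-monotone stepsizes can favor one phase of a cycle. The relevant set is then $\widehat\W=\overline{\rm conv}\{\mu_\gamma~|~\gamma\text{ a cycle}\}$, which contains $\W$.

\begin{theorem}\label{th:steps}
Let Assumptions \ref{as:cost} and \ref{as:rule} hold, and let Assumption \ref{as:reg} hold with $\widehat\W$ in place of $\W$. Then (\ref{eq:alg}) is convergent under $\mathcal R$ for all stepsizes satisfying Assumption \ref{as:step} if and only if $\bigcap_{w\in\widehat\W}X_w^*\ne\emptyset$.
\end{theorem}

\subsection{Periodic and quasi-periodic graph sequences}
For a periodic rule, $\W$ is a single point $w$. Theorem \ref{th:main} then gives Theorem 3 of \cite{LCLH}, with compactness of $X$ replaced by the necessary condition $X_w^*\ne\emptyset$. We now find all rules that behave in this way.

For a path $\sigma$ with successive matrices $A(0),\dots,A(r-1)$, write $\Phi_\sigma=A(r-1)\cdots A(0)$. The empty path has $\Phi_\sigma=I$. Fix a state $q_0$ and a cycle $\gamma_0$ starting there, put $\mu=\mu_{\gamma_0}$, and define
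$$E_q={\rm span}\{\Phi_\sigma'\mu~|~\sigma\text{ a path from }q\text{ to }q_0\}.$$

\begin{theorem}\label{th:test}
Let Assumptions \ref{as:rule} and \ref{as:step} hold, and let $\{\alpha_k\}$ be non-increasing.
\begin{enumerate}[(i)]
\item A vector $u\in\mathbb R^n$ is orthogonal to $\W$ if and only if there are $h_q\in\mathbb R^n$, $q\in\mathcal Q$, such that
\begin{equation}\label{eq:test}
u+Ah_q-h_{\tilde q}\in E_{\tilde q}^\perp\quad\text{for every transition }(q,A,\tilde q).
\end{equation}
\item Algorithm (\ref{eq:alg}) is convergent under $\mathcal R$ for all problems satisfying Assumption \ref{as:cost} with compact $X$ if and only if $\W$ is a single point. Equivalently, the vectors $u$ in (i) form a space of dimension $n-1$.
\item If $\mathcal R$ is given as a finite list of transitions with rational matrices, a basis of ${\rm span}\,\W$ can be computed in polynomial time. Hence the property in (ii) is decidable in polynomial time.
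\end{enumerate}
\end{theorem}

For differentiable costs and $X=\mathbb R^m$, this also makes Theorem \ref{th:main} explicit. The set $X_{\mathcal R}^*$ is then defined by the equations $\sum_ib_i\nabla f_i(x)=0$, where $b$ ranges over a basis of ${\rm span}\,\W$.

\begin{remark}
Theorem 4 of \cite{LCLH} asserts convergence under every quasi-periodic sequence of two graphs. However, $\W$ need not be a single point for this rule, and Section VI gives a counterexample. The proof in \cite{LCLH} takes the maximum of two Lyapunov functions, although the decrease of each was derived for only one order of the graphs.
\end{remark}

\subsection{Limitations of the criterion}
One may ask for a finite test that applies to all given costs, and for a version of Theorem \ref{th:main} (ii) with Assumption \ref{as:reg} deleted. Neither exists.

\begin{theorem}\label{th:limits}
Fix non-increasing stepsizes satisfying Assumption \ref{as:step}.
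\begin{enumerate}[(i)]
\item For some fixed $n$, the following problem is undecidable: given three positive rational stochastic matrices of order $n$ and rational linear costs on $X=[0,1]$, determine whether (\ref{eq:alg}) is convergent under free switching.
\item There are two positive stochastic matrices of order seven and linear costs on a circular cone $X\subset\mathbb R^3$ such that, under free switching, $X_{\mathcal R}^*\ne\emptyset$ but (\ref{eq:alg}) is not convergent.
\end{enumerate}
\end{theorem}

\section{Proofs}
Unless stated otherwise, $C$ denotes a constant depending only on $n$, $L$, the rule and the stepsizes. Its value may change between occurrences.

\subsection{Proof of Lemma \ref{le:close}}
Close the part of the path on $[s,t)$ into a cycle $\gamma$ by appending $r<|\mathcal Q|$ transitions. Let $\tilde\pi(k)$ belong to the periodic sequence that reads $\gamma$ on $[s,t+r)$. The sum of $\tilde\pi(k+1)-w_\gamma$ over this interval is zero, so its sum over $[s,t)$ has norm at most $2r$. By (\ref{eq:forget}), replacing $\tilde\pi$ with $\pi$ changes that sum by at most $2C_0/(1-\lambda)$. This proves the first claim, and (\ref{eq:lower}) follows from $w_\gamma'u\ge0$. \hfill$\Box$

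\subsection{Supporting lemmas}
Assumptions \ref{as:cost}--\ref{as:step} are in force in this subsection. For a run and a point $z\in X$, put
$$y(k)=\frac1n\sum_ix_i(k),\qquad \delta_k=\max_{i,j}|x_i(k)-x_j(k)|,$$
$$V_z(k)=\sum_i\pi_i(k)|x_i(k)-z|^2,\qquad \epsilon_s=(1+\delta_s)\Big(\sum_{k\ge s}\alpha_k^2\Big)^{1/2}.$$
Note that $\alpha_s\le\epsilon_s$ and $\beta|y(k)-z|^2\le V_z(k)$, and that $F$ is $\sqrt nL$-Lipschitz on $X$. The first lemma collects the usual estimates for (\ref{eq:alg}); compare \cite{NOP,LCLH}.

\begin{lemma}\label{le:basic}
Along every run, $\delta_k\to0$, $\epsilon_k\to0$, $|y(k+1)-y(k)|\to0$, and
\begin{equation}\label{eq:move}
\sum_{k\ge s}\alpha_k|y(k+1)-y(k)|\le C\epsilon_s.
\end{equation}
Moreover, for all $z\in X$ and $t\ge s$,
\begin{equation}\label{eq:basic}
V_z(t)\le V_z(s)-2\sum_{k=s}^{t-1}\alpha_k\pi(k+1)'\big(F(y(k))-F(z)\big)+C\epsilon_s.
\end{equation}
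\end{lemma}

\emph{Proof.} Since $v_i(k)\in X$, we have $|x_i(k+1)-v_i(k)|\le L\alpha_k$. Unrolling (\ref{eq:alg}) and using Lemma \ref{le:mix} gives
$$\delta_k\le2C_0\Big(\lambda^{k-s}\delta_s+L\sum_{r=s}^{k-1}\lambda^{k-r-1}\alpha_r\Big).$$
By Young's convolution inequality, $(\sum_{k\ge s}\delta_k^2)^{1/2}\le C(1+\delta_s)$. Thus $\delta_k\to0$ and $\epsilon_k\to0$. The Cauchy--Schwarz inequality gives $\sum_{k\ge s}\alpha_k(\alpha_k+\delta_k)\le C\epsilon_s$. Since $|v_i(k)-y(k)|\le\delta_k$, we have $|y(k+1)-y(k)|\le\delta_k+L\alpha_k$. This proves the claims on $y$.

Nonexpansiveness of $P_X$, the subgradient inequality and convexity of the squared norm yield
$$|x_i(k+1)-z|^2\le\sum_ja_{ij}(k)|x_j(k)-z|^2-2\alpha_k\big(f_i(v_i(k))-f_i(z)\big)+L^2\alpha_k^2.$$
Use $f_i(v_i(k))\ge f_i(y(k))-L\delta_k$, multiply by $\pi_i(k+1)$, and sum over $i$ and $k$. This gives (\ref{eq:basic}). \hfill$\Box$

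\begin{lemma}\label{le:limit}
Let a run converge to $y^*$. Suppose that $s_j\to\infty$, that $S_j\triangleq\sum_{k=s_j}^{t_j-1}\alpha_k\ge1$, and that
\begin{equation}\label{eq:avg}
\frac1{S_j}\sum_{k=s_j}^{t_j-1}\alpha_k\pi(k+1)\to w.
\end{equation}
Then $y^*\in X_w^*$.
\end{lemma}

\emph{Proof.} For $z\in X$, both $V_z(s_j)$ and $V_z(t_j)$ tend to $|y^*-z|^2$. Apply (\ref{eq:basic}) on $[s_j,t_j)$, divide by $S_j$, and let $j\to\infty$. This gives $w'(F(y^*)-F(z))\le0$. \hfill$\Box$

The bound (\ref{eq:lower}) is one-sided, so summation by parts cannot be applied to it directly. We use level sets instead.

\begin{lemma}\label{le:layer}
Let $c_k$, $s\le k<t$, be real numbers whose sum over every subinterval is at least $-M$, where $M\ge0$. If $b_k\ge0$, then
$$\sum_{k=s}^{t-1}b_kc_k\ge-M\Big(b_s+\sum_{k=s}^{t-2}\max\{b_{k+1}-b_k,0\}\Big).$$
\end{lemma}

\emph{Proof.} For $a>0$, let $\nu(a)$ be the number of maximal intervals in $\{k~|~b_k>a\}$. Then
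$$\sum_kb_kc_k=\int_0^\infty\sum_{k:\,b_k>a}c_k\,da\ge-M\int_0^\infty\nu(a)\,da.$$
Such an interval starts at $s$ when $a<b_s$, and at $k+1$ when $b_k\le a<b_{k+1}$. So the last integral equals the expression in parentheses. \hfill$\Box$

\begin{lemma}\label{le:cone}
Let $\{\alpha_k\}$ be non-increasing, let $\K\subset\W^+$ be a polyhedral cone, and let $H:X\to\mathbb R^n$ be $\Lambda$-Lipschitz. If $H(y(k))\in\K$ for $s\le k<t$, then
$$\sum_{k=s}^{t-1}\alpha_k\pi(k+1)'H(y(k))\ge-C_\K\big(|H(y(s))|+\Lambda\big)\epsilon_s,$$
where $C_\K$ depends only on $\K$ and on the data that determine $C$.
\end{lemma}

\emph{Proof.} Write $\K=\{U\theta~|~\theta\ge0\}$, where $U$ has columns $u^1,\dots,u^r$. Apply Lemma \ref{le:hof} first with $\theta=0$ and then successively. This gives $\theta(k)\ge0$ such that $U\theta(k)=H(y(k))$ and
$$|\theta(s)|\le c|H(y(s))|,\qquad|\theta(k+1)-\theta(k)|\le c\Lambda|y(k+1)-y(k)|.$$
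Fix $j$, and put $b_k=\alpha_k\theta_j(k)$ and $c_k=\pi(k+1)'u^j$. By (\ref{eq:lower}), Lemma \ref{le:layer} applies with $M=K|u^j|$. We have $b_s\le c|H(y(s))|\epsilon_s$. Since $\alpha_{k+1}\le\alpha_k$ and $\theta_j(k+1)\ge0$,
$$b_{k+1}-b_k\le\alpha_k\big(\theta_j(k+1)-\theta_j(k)\big)\le c\Lambda\alpha_k|y(k+1)-y(k)|.$$
Now use (\ref{eq:move}) and sum over $j$. \hfill$\Box$

\subsection{Proof of Theorem \ref{th:main}}
\emph{(Necessity)} We prove (i), which also gives necessity in the equivalence of (ii). Choose a list of cycles $\gamma_1,\gamma_2,\dots$ whose weights are dense among all cycle weights, with each listed cycle occurring infinitely often. Build a path in stages from the given state. At stage $j$, move to the initial state of $\gamma_j$. Then repeat $\gamma_j$ on an interval $[s_j,t_j)$ long enough that $S_j\ge1$.

Fix a listed cycle $\gamma$, and consider the stages with $\gamma_j=\gamma$. By periodicity and (\ref{eq:forget}),
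$$\Big|\sum_{k=s_j}^{t-1}(\pi(k+1)-w_\gamma)\Big|\le K_\gamma\triangleq2|\gamma|+\frac{2C_0}{1-\lambda},\qquad s_j\le t\le t_j.$$
Summation by parts gives $|\sum_{k=s_j}^{t_j-1}\alpha_k(\pi(k+1)-w_\gamma)|\le K_\gamma\alpha_{s_j}\to0$. By Lemma \ref{le:limit}, the limit of any convergent run lies in $X^*_{w_\gamma}$. This holds for every listed cycle, so the limit lies in $X_{\mathcal R}^*$.

\emph{(Sufficiency)} Take $z\in X_{\mathcal R}^*$. In case (d), take $z\in\bigcap_iX_i^*$. Put $u(x)=F(x)-F(z)$, so that $u(x)\in\W^+$ for all $x\in X$. Steps 1--3 prove convergence, and Steps 4 and 5 identify the limits.

\emph{Step 1.} In cases (a), (c) and (d), we construct a polyhedral cone $\K\subset\W^+$ with two properties.
\begin{itemize}
\item[(P1)] $u(x)\in\K$ for all $x\in X$.
\item[(P2)] For each $\bar x\in X$, we have $2u(x)-u(\bar x)\in\K$ for all $x\in X$ sufficiently close to $\bar x$.
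\end{itemize}

In case (c), let $\mathcal P=\W$. In case (d), let $\mathcal P$ be the set of all stochastic vectors. Take $\K=\mathcal P^+$. For each of the finitely many vertices $w$ of $\mathcal P$, the function $w'u(\cdot)$ is continuous and nonnegative on $X$. Hence $2w'u(x)\ge w'u(\bar x)$ near $\bar x$, and both properties follow.

In case (a), let $T$ be the polar cone of $N_X(z)$. It is polyhedral and contains $X-z$. Put $\ell_i(h)=\max_{d\in\partial f_i(z)}d'h$ and $\ell=[\ell_1,\dots,\ell_n]'$. For $w\in\W$, optimality of $z$ gives $d_i\in\partial f_i(z)$ with $-\sum_iw_id_i\in N_X(z)$. Thus $w'\ell(h)\ge0$ for $h\in T$.

Let $\K$ be the convex cone generated by $\ell(T)$ and $e_1,\dots,e_n$. Then $\K\subset\W^+$. The cone $T$ is a finite union of polyhedral cones on each of which $\ell$ is linear, so $\K$ is finitely generated. By convexity,
$$u(x)=\ell(x-z)+r(x),$$
where $r$ is continuous and $r\ge0$ on $X$. This proves (P1).

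For (P2), put $\bar h=\bar x-z$ and $h=\bar h+2(x-\bar x)=2(x-z)-\bar h$. Each defining inequality of $T$ that is active at $\bar h$ holds at $h$, because it holds at $x-z$. The inactive ones hold at $h$ when $x$ is close to $\bar x$. So $h\in T$ for such $x$. For small $g$, the difference $\ell_i(\bar h+g)-\ell_i(\bar h)$ is the maximum of $d'g$ over those vertices $d$ of $\partial f_i(z)$ that attain $\ell_i(\bar h)$. This maximum is positively homogeneous in $g$. Hence $\ell(h)=2\ell(x-z)-\ell(\bar h)$ for $x$ near $\bar x$. Also $2r(x)\ge r(\bar x)$ near $\bar x$. Therefore
$$2u(x)-u(\bar x)=\ell(h)+\big(2r(x)-r(\bar x)\big)\in\K.$$

\emph{Step 2.} We show that (P1) and (P2) imply convergence. Fix a run with initial time $s_0$, and put
$$\Sigma(s,t)=\sum_{k=s}^{t-1}\alpha_k\pi(k+1)'u(y(k)).$$
By (P1), Lemma \ref{le:cone} and (\ref{eq:basic}), after enlarging $C_\K$,
\begin{align}
\Sigma(s,t)&\ge-C_\K(1+|y(s)-z|)\epsilon_s,\label{eq:sig}\\
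V_z(t)&\le V_z(s)+C_\K(1+|y(s)-z|)\epsilon_s.\label{eq:stable}
\end{align}
Taking $s=s_0$ in (\ref{eq:stable}) shows that the run is bounded. By (\ref{eq:basic}) and $V_z\ge0$, the sums $\Sigma(s_0,t)$ are bounded above. By (\ref{eq:sig}),
$$\liminf_{t\to\infty}\Sigma(s_0,t)\ge\Sigma(s_0,s)-C_\K(1+|y(s)-z|)\epsilon_s$$
for all $s$, and the last term tends to zero. So $\Sigma(s_0,t)$ has a finite limit, and $\chi_s\triangleq\sup_{t\ge s}|\Sigma(s,t)|\to0$.

Let $y^*$ be a cluster point of $y(k)$, and put $H(x)=2u(x)-u(y^*)$. By (P2), for every sufficiently small $\rho>0$ we have $H(x)\in\K$ whenever $x\in X$ and $|x-y^*|\le\rho$. Observe that
$$F(x)-F(y^*)=H(x)-u(x).$$
Suppose that $|y(k)-y^*|\le\rho$ for $s\le k<t$. Then (\ref{eq:basic}) at the point $y^*$ and Lemma \ref{le:cone} give
$$\beta|y(t)-y^*|^2\le V_{y^*}(t)\le V_{y^*}(s)+2\chi_s+C_1\epsilon_s.$$
Since the run is bounded, $C_1$ can be taken independent of $s$ and $t$. The right side does not depend on $t$, and its lower limit as $s\to\infty$ is zero. Choose $s$ for which it is at most $\beta\rho^2$. Induction on $t$ gives $|y(t)-y^*|\le\rho$ for all $t\ge s$. Since $\rho$ is arbitrarily small and $\delta_k\to0$, the run converges to $y^*$.

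\emph{Step 3.} In case (b), $X_w^*=\{z\}$ for all $w\in\W$. Fix $\rho>0$. By compactness of $\W\times\{x\in X~|~|x-z|=\rho\}$ and convexity along rays from $z$, there is $c>0$ such that
$$w'u(x)\ge2c|x-z|\qquad\text{for }w\in\W,~x\in X,~|x-z|\ge\rho.$$
Choose a polytope $\mathcal P\supset\W$ of stochastic vectors lying within distance $c/(\sqrt nL)$ of $\W$. Since $|u(x)|\le\sqrt nL|x-z|$, we have $u(x)-c\rho\one\in\mathcal P^+$ for all $x$ as above. If $|y(k)-z|\ge\rho$ on $[s,t)$, then Lemma \ref{le:cone} and (\ref{eq:basic}) give
$$V_z(t)\le V_z(s)-2c\rho\sum_{k=s}^{t-1}\alpha_k+C_2(1+|y(s)-z|)\epsilon_s,$$
with $C_2$ independent of $s$ and $t$. As $\sum_k\alpha_k=\infty$, we must have $|y(k)-z|<\rho$ infinitely often.

For large $t$, let $s-1$ be the last such time before $t$. Then $s\to\infty$ as $t\to\infty$, and $V_z(s)\le\rho^2+o(1)$ by Lemma \ref{le:basic}. The last display gives $\limsup_tV_z(t)\le\rho^2$. Since $\rho$ is arbitrary, the run converges to $z$.

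\emph{Step 4.} We show that each limit lies in some $X_w^*$ with $w\in\W$. Take intervals with $s_j\to\infty$ and $S_j\ge1$, and pass to a subsequence on which (\ref{eq:avg}) holds for some $w$. For $b\in\mathbb R^n$, let $\underline b=\min_{\tilde w\in\W}\tilde w'b$. Then $b-\underline b\one\in\W^+$. By (\ref{eq:lower}) and Lemma \ref{le:layer},
$$\sum_{k=s_j}^{t_j-1}\alpha_k\big(\pi(k+1)'b-\underline b\big)\ge-K|b-\underline b\one|\,\alpha_{s_j}\to0.$$
Thus $w'b\ge\underline b$ for all $b$, and $w\in\W$ by separation. Lemma \ref{le:limit} now applies.

\emph{Step 5.} We show that each $\bar x\in X_w^*$, $w\in\W$, is approximated by limits of runs. This is immediate in case (b), so assume (P1). The vector $\bar u=u(\bar x)$ lies in $\W^+$ and satisfies $w'\bar u=0$. Hence, for every $j\ge1$, some cycle has $w_\gamma'\bar u\le1/j$.

Averaging over the phases of this cycle gives an admissible sequence with $\sum_{k=0}^{j-1}\pi(k+1)'\bar u\le1$. Applying (\ref{eq:lower}) on $[0,s)$ and $[t,j)$, we obtain
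\begin{equation}\label{eq:calib}
\sum_{k=s}^{t-1}\pi(k+1)'\bar u\le M\triangleq1+2K|\bar u|
\end{equation}
for $0\le s<t\le j$. The set of transitions is compact, so a subsequence of these paths converges at every time to a path. By the uniform estimate in Lemma \ref{le:mix}, each $\pi(k)$ converges to the corresponding vector of the limiting sequence. That sequence therefore satisfies (\ref{eq:calib}) for all $s<t$. Lemma \ref{le:layer} gives $\sum_{k=s}^{t-1}\alpha_k\pi(k+1)'\bar u\le M\alpha_s$.

Under this sequence, start a run at time $s$ with $x_i(s)=\bar x$ for all $i$. Since $F(x)-F(\bar x)=u(x)-\bar u$, inequalities (\ref{eq:basic}) and (\ref{eq:sig}) give
$$V_{\bar x}(t)\le\big(2C_\K(1+|\bar x-z|)+2M+C\big)\Big(\sum_{k\ge s}\alpha_k^2\Big)^{1/2},\qquad t\ge s.$$
So the limit of this run tends to $\bar x$ as $s\to\infty$. This proves (ii). Part (iii) follows from (ii), because $X^*$ is closed. \hfill$\Box$

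\subsection{Proof of Theorem \ref{th:steps}}
\emph{(Sufficiency)} Close longer and longer parts of a path starting at time $k$ into cycles. By (\ref{eq:forget}), their Perron vectors tend to $\pi(k)$, so $\pi(k)\in\widehat\W$. If $\K\subset\widehat\W^+$, every term of the sum in Lemma \ref{le:cone} is therefore nonnegative, and that lemma holds without monotonicity. Steps 1--3 above use monotonicity only through Lemma \ref{le:cone}. They thus apply with $\widehat\W$ in place of $\W$.

\emph{(Necessity)} List cycles $\gamma_1,\gamma_2,\dots$, each infinitely often, whose vectors $\mu_{\gamma_j}$ are dense among all $\mu_\gamma$. At stage $j$, move to the initial state of $\gamma_j$ and repeat this cycle $2^j+j$ times. Mark the last time of each of the first $2^j$ copies. At a marked time $k$, (\ref{eq:forget}) gives $|\pi(k+1)-\mu_{\gamma_j}|\le2C_0\lambda^j$.

Set $\alpha_k=2^{-j}$ at the marked times of stage $j$, and $\alpha_k=2^{-k}$ at all unmarked times. Then Assumption \ref{as:step} holds. The stepsizes of stage $j$ sum to at least one, and the average in (\ref{eq:avg}) over that stage is $\mu_{\gamma_j}+o(1)$. By Lemma \ref{le:limit}, the limit of a convergent run lies in $X^*_{\mu_{\gamma_j}}$ for all $j$. Hence it lies in $X_w^*$ for all $w\in\widehat\W$. \hfill$\Box$

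\subsection{Proof of Theorem \ref{th:test}}
(i) Suppose that (\ref{eq:test}) holds. If $\gamma$ is a cycle starting at $q$ and $\sigma$ leads from $q$ to $q_0$, then $(\Phi_\sigma\Phi_\gamma^j)'\mu\in E_q$. These vectors tend to $\mu_\gamma$, so $\mu_\gamma\in E_q$. Hence $\pi(k)\in E_{q(k)}$ along any periodic path with states $q(k)$. Taking the inner product of (\ref{eq:test}) with $\pi(k+1)$ gives
$$\pi(k+1)'u=\pi(k+1)'h_{q(k+1)}-\pi(k)'h_{q(k)}.$$
Summing over a period yields $w_\gamma'u=0$. Thus $u$ is orthogonal to $\W$.

Conversely, let $u$ be orthogonal to $\W$. For a path $\sigma$, let $\Psi_\sigma$ be the affine map obtained by applying $h\mapsto Ah+u$ successively along $\sigma$. Its linear part is $\Phi_\sigma$. Since $\pi(k+1)'(A(k)h+u)=\pi(k)'h+\pi(k+1)'u$, every cycle satisfies
\begin{equation}\label{eq:cyc}
\mu_\gamma'(\Psi_\gamma(h)-h)=|\gamma|\,w_\gamma'u=0,\qquad\forall h\in\mathbb R^n.
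\end{equation}
Because $\Phi_{\gamma_0}^j\to\one\mu'$, the range of $I-\Phi_{\gamma_0}$ is $\mu^\perp$. By (\ref{eq:cyc}), this range contains $\Psi_{\gamma_0}(0)$. So $\Psi_{\gamma_0}$ has a fixed point $h^*$.

Let $\gamma$ be a cycle starting at $q_0$. Apply (\ref{eq:cyc}) at $h^*$ to the cycle consisting of $\gamma$ followed by $j$ copies of $\gamma_0$. It shows that $\Phi_{\gamma_0}^j(\Psi_\gamma(h^*)-h^*)$ is orthogonal to some stochastic vector. Letting $j\to\infty$ gives $\mu'\Psi_\gamma(h^*)=\mu'h^*$.

Now let $\sigma_1$ and $\sigma_2$ lead from $q_0$ to $q$, and let $\tau$ lead from $q$ to $q_0$. Applying the last identity to the two closed paths gives
$$\mu'\Phi_\tau\big(\Psi_{\sigma_1}(h^*)-\Psi_{\sigma_2}(h^*)\big)=0.$$
Thus $\Psi_{\sigma_1}(h^*)-\Psi_{\sigma_2}(h^*)\in E_q^\perp$. For each $q$, fix a path $\sigma_q$ from $q_0$ to $q$ and put $h_q=\Psi_{\sigma_q}(h^*)$. Comparing $\sigma_{\tilde q}$ with $\sigma_q$ followed by $(q,A,\tilde q)$ gives (\ref{eq:test}).

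(ii) If $\W=\{w\}$ and $X$ is compact, then $X_w^*\ne\emptyset$, and Theorem \ref{th:main} applies by case (c). Otherwise, two points of $\W$ differ in some coordinate $j$. Take $X=[0,1]$, $f_j(x)=(x-1)^2$, and $f_i(x)=x^2$ for $i\ne j$. Then $X_w^*=\{w_j\}$, so $X_{\mathcal R}^*=\emptyset$ and convergence fails. Finally, a nonempty set of stochastic vectors is a single point exactly when its span has dimension one.

(iii) Choose $|\gamma_0|\le|\mathcal Q|$, compute $\mu$, and store it at $q_0$. Suppose that $(q,A,\tilde q)$ is a transition, $\nu$ is stored at $\tilde q$, and $A'\nu$ is outside the span of the vectors stored at $q$. Then store $A'\nu$ at $q$, and repeat. At most $n|\mathcal Q|$ vectors are stored. Each is obtained from $\mu$ by at most $n|\mathcal Q|$ multiplications by input matrices, so it has polynomial bit length.

On termination, the stored spans are closed under these operations, and hence equal the spaces $E_q$. Thus (\ref{eq:test}) is a rational linear system of polynomial size in $u$ and the $h_q$. Gaussian elimination gives the projection of its solution space onto $u$, which is $\W^\perp$, and then gives ${\rm span}\,\W$. \hfill$\Box$

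\subsection{Proof of Theorem \ref{th:limits}}
Both parts use one construction. Let $M_1,\dots,M_p\in\mathbb Q^{D\times D}$, $b\in\mathbb Q^D$ and $N\in\mathbb Q^{m\times D}$. For a possibly empty word $\omega=l_1\cdots l_r$ over $\{1,\dots,p\}$, put $\phi(\omega)=NM_{l_1}\cdots M_{l_r}b$.

\begin{lemma}\label{le:real}
One can compute positive rational stochastic matrices $A_0,\dots,A_p$ of order $n=D+m+1$ and a matrix $G\in\mathbb Q^{m\times n}$ with the following properties under free switching.
\begin{enumerate}[(i)]
\item Each $Gw_\gamma$ is a nonnegative combination of vectors $\phi(\omega)$.
\item For the cycle $A_0,A_{l_1},\dots,A_{l_r}$, the vector $Gw_\gamma$ is a positive multiple of $\phi(l_1\cdots l_r)$.
\end{enumerate}
\end{lemma}

\emph{Proof.} For $\nu\in\mathbb R^n$, let $\xi$ be the first $D$ entries of $(I-\one\one'/n)\nu$, and let $\zeta=G\nu$ be the next $m$ entries. Then $(\xi,\zeta)$ are affine coordinates on the hyperplane $\one'\nu=1$. For rational $\kappa>0$, define affine maps of this hyperplane by
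$$\Gamma_0(\xi,\zeta)=(\kappa b,\kappa N\xi),\qquad\Gamma_l(\xi,\zeta)=(\kappa M_l\xi,0),\quad1\le l\le p.$$
Let the $i$-th row of $A_l$ be the image of $e_i$ under $\Gamma_l$. The rows sum to one, and $\nu\mapsto A_l'\nu$ agrees with $\Gamma_l$ on the hyperplane. All entries are $1/n+O(\kappa)$, so we can compute $\kappa$ for which they are positive.

Along a periodic sequence, $\pi(k)=A(k)'\pi(k+1)$. If the index used at time $k$ is not $0$, then $G\pi(k)=0$. If it is $0$, and $\omega=l_1\cdots l_r$ is read before the next $0$, then $G\pi(k)=\kappa^{r+2}\phi(\omega)$. Averaging over a period proves both claims. \hfill$\Box$

In what follows, the costs are $f_i(x)=x'Ge_i$, so that $w'F(x)=x'Gw$.

\emph{Part (i).} For $p=2$, $m=1$ and some fixed $D$, it is undecidable whether $\phi(\omega)>0$ for some nonempty word. This follows from the undecidability of strict threshold emptiness for probabilistic automata with two letters and a fixed number of states \cite{BC}, after subtracting the threshold from every entry of the acceptance vector.

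Given such data, append a zero row and column to each $M_l$, the entry $1$ to $b$, and the entry $-1-Nb$ to $N$. The empty word now has value $-1$, and all other values are unchanged. Apply Lemma \ref{le:real} and take $X=[0,1]$. The cycle consisting of $A_0$ alone has $X^*_{w_\gamma}=\{1\}$. Therefore $X^*_{\mathcal R}\ne\emptyset$ if and only if $Gw_\gamma\le0$ for all cycles, that is, if and only if no word has positive value. Assumption \ref{as:reg} (a) holds, so by Theorem \ref{th:main} this is equivalent to convergence.

\emph{Part (ii).} Let $\cos\vartheta=3/5$ and $\sin\vartheta=4/5$. The rotation by $\vartheta$ has infinite order, so its powers are dense among all plane rotations. Take $p=1$, $D=m=3$, $N=I$ and $b=[1,1,0]'$. Let $M_1$ fix the first coordinate and rotate the other two by $\vartheta$. The word of length $r$ has value $[1,\cos r\vartheta,\sin r\vartheta]'$. Take
$$X=\Big\{[a_1,a_2,a_3]'~\Big|~a_1\ge\sqrt{a_2^2+a_3^2}\Big\}.$$
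Lemma \ref{le:real} gives $0\in X^*_{\mathcal R}$.

Call the periodic repetition of $A_0$ followed by $r$ copies of $A_1$ \emph{pattern $r$}. Its solution set $X^*_w$ is the ray spanned by the unit vector $g(r)=[1,-\cos r\vartheta,-\sin r\vartheta]'/\sqrt2$. Apply Theorem \ref{th:main} to this periodic rule. Every run under pattern $r$ converges to a point of the ray. Moreover, (\ref{eq:stable}) holds for every $z$ on the ray, with a constant independent of $z$, because the cone $\K=\{w\}^+$ does not depend on $z$.

Choose distinct $r_1,r_2,\dots$ so that the angle $r_j\vartheta$ is within $1/(10j^2)$ of the angle $\ln j$ on the circle. Put $g_j=g(r_j)$ and $c_j=g_j'g_{j+1}$. Then $\{g_j\}$ does not converge, $0<c_j<1$, and $1-c_j=O(j^{-2})$. In particular, $\prod_jc_j>0$.

Start at time zero under pattern $r_1$, with all agents at a large positive multiple of $g_1$. By (\ref{eq:stable}) with $z$ equal to the initial point, the limit is $\rho_1g_1$ with $\rho_1>0$. Suppose inductively that keeping pattern $r_j$ forever gives the limit $\rho_jg_j$ with $\rho_j>0$. Switch instead to pattern $r_{j+1}$ at a later time $s_j$, and denote the resulting limit by $\rho_{j+1}g_{j+1}$. For fixed $R>0$ and all sufficiently large $s_j$, inequality (\ref{eq:stable}) with $z=Rg_{j+1}$ gives
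$$(R-\rho_{j+1})^2\le|\rho_jg_j-Rg_{j+1}|^2+1.$$
Hence $\rho_{j+1}\ge c_j\rho_j-(\rho_j^2+1)/(2R)$. Choose first $R$ and then $s_j$ so large that
$$\rho_{j+1}\ge c_j^2\rho_j,\qquad|y(s_j)-\rho_jg_j|\le2^{-j}.$$

Making all these switches defines one admissible sequence and one run, with $\inf_j\rho_j>0$. If this run converged, $\rho_jg_j$ would tend to a nonzero vector, and so $g_j$ would converge. This is a contradiction. \hfill$\Box$

\section{Illustrative examples}
The examples below are computed exactly. In each, $X=[0,1]$, and the stepsizes are non-increasing and satisfy Assumption \ref{as:step}. The first two use
$$A_1=\begin{bmatrix}1/2&1/2\\1/2&1/2\end{bmatrix},\qquad A_2=\begin{bmatrix}3/4&1/4\\1/2&1/2\end{bmatrix}.$$
Here $\pi_1(k)=1/2$ if $A(k)=A_1$, and $\pi_1(k)=1/2+\pi_1(k+1)/4$ if $A(k)=A_2$.

\emph{Success without a common local minimizer.} Under free switching, $\pi_1(k)\in[1/2,2/3]$, and the two constant sequences attain the endpoints. Thus $\W$ consists of the stochastic vectors with $1/2\le w_1\le2/3$. Let $f_1(x)=c(1-x)$ and $f_2(x)=x$ with $c>0$. The local minimizers are $1$ and $0$, so the condition in Proposition \ref{pr:old} fails for every $c$. The function $w'F$ has slope $w_2-cw_1$. By Theorem \ref{th:main}, the algorithm is convergent exactly when $c\le1/2$ or $c\ge1$. It achieves a solution exactly when $c<1/2$ or $c\ge1$.

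\emph{Quasi-periodic switching between two graphs.} Let $f_1(x)=(x-1)^2$ and $f_2(x)=x^2$, so that $X_w^*=\{w_1\}$. The quasi-periodic rule has the cycles $A_1,A_2$ and $A_1,A_2,A_2,A_1$. The first entries of their weights are
$$\frac12\Big(\frac12+\frac58\Big)=\frac{72}{128},\qquad\frac14\Big(\frac12+\frac{21}{32}+\frac58+\frac12\Big)=\frac{73}{128}.$$
Hence $X^*_{\mathcal R}=\emptyset$. By Theorem \ref{th:main} (i), there is a quasi-periodic sequence under which no run converges. All hypotheses of Theorem 4 in \cite{LCLH} hold here with $p=2$.

\emph{Individual Perron vectors do not suffice.} Apply Lemma \ref{le:real} with $p=D=m=1$, $M_1=-1$ and $b=N=1$. This gives three agents, two matrices and the costs $f_i(x)=xGe_i$. The point $0$ solves the weighted problem of each fixed matrix, so Theorem 1 of \cite{LCLH} does not apply. However, the cycle $A_0$ has the unique minimizer $0$, and the alternating cycle has the unique minimizer $1$. The algorithm is therefore not convergent under free switching.

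\section{Conclusions}
Under a prescribed switching rule and Assumption \ref{as:reg}, the distributed projected subgradient algorithm with non-increasing stepsizes was shown to converge exactly when the weighted problems of all cycles share a minimizer. The possible limits were identified, and an analogous criterion was obtained for arbitrary stepsizes. Convergence for all costs was reduced to linear algebra, while convergence for given costs was shown to be undecidable. Outside Assumption \ref{as:reg}, the criterion remains necessary but is not sufficient, and we do not have an exact condition for those problems.

\begin{thebibliography}{99}
\bibitem{NO} A. Nedi\'c and A. Ozdaglar, ``Distributed subgradient methods for multi-agent optimization,'' \emph{IEEE Trans. Autom. Control}, vol. 54, pp. 48--61, 2009.
\bibitem{NOP} A. Nedi\'c, A. Ozdaglar, and P. A. Parrilo, ``Constrained consensus and optimization in multi-agent networks,'' \emph{IEEE Trans. Autom. Control}, vol. 55, pp. 922--938, 2010.
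\bibitem{LRS} P. Lin, W. Ren, and Y. Song, ``Distributed multi-agent optimization subject to nonidentical constraints and communication delays,'' \emph{Automatica}, vol. 65, pp. 120--131, 2016.
\bibitem{NOl} A. Nedi\'c and A. Olshevsky, ``Distributed optimization over time-varying directed graphs,'' \emph{IEEE Trans. Autom. Control}, vol. 60, pp. 601--615, 2015.
\bibitem{MA} V. S. Mai and E. H. Abed, ``Distributed optimization over directed graphs with row stochasticity and constraint regularity,'' \emph{Automatica}, vol. 102, pp. 94--104, 2019.
\bibitem{Xia} Z. Xia, J. Du, C. Jiang, H. V. Poor, Z. Han, and Y. Ren, ``On inhomogeneous infinite products of stochastic matrices and applications,'' arXiv:2401.14612.
\bibitem{LSY} L. Liang, Y. Song, and K. Yuan, ``Decentralized optimization over time-varying row-stochastic digraphs,'' arXiv:2512.24483.
\bibitem{CKY} W. Choi, D. Kim, and S.-B. Yun, ``A unified framework for distributed optimization algorithms over time-varying directed graphs,'' arXiv:2108.02132.
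\bibitem{LCLH} W. Li, Z. Chen, Y. Lou, and Y. Hong, ``Convergence properties of the distributed projected subgradient algorithm over general graphs,'' arXiv:2103.16993. Journal version: ``On the convergence properties of a distributed projected subgradient algorithm,'' \emph{IEEE Trans. Autom. Control}, vol. 68, pp. 7546--7559, 2023.
\bibitem{TN} B. Touri and A. Nedi\'c, ``Product of random stochastic matrices,'' \emph{IEEE Trans. Autom. Control}, vol. 59, pp. 437--448, 2014.
\bibitem{NL} A. Nedi\'c and J. Liu, ``Lyapunov approach to consensus problems,'' arXiv:1407.7585.
\bibitem{Zie} K. Ziemian, ``Rotation sets for subshifts of finite type,'' \emph{Fund. Math.}, vol. 146, pp. 189--201, 1995.
\bibitem{Jen} O. Jenkinson, ``Ergodic optimization in dynamical systems,'' \emph{Ergodic Theory Dynam. Systems}, vol. 39, pp. 2593--2618, 2019.
\bibitem{Liv} A. N. Liv\v sic, ``Homology properties of Y-systems,'' \emph{Math. Notes}, vol. 10, pp. 758--763, 1971.
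\bibitem{EKN} L. Elsner, I. Koltracht, and M. Neumann, ``Convergence of sequential and asynchronous nonlinear paracontractions,'' \emph{Numer. Math.}, vol. 62, pp. 305--319, 1992.
\bibitem{CLSZ} K. Chatterjee, D. Lurie, R. Saona, and B. Ziliotto, ``Ergodic unobservable MDPs: Decidability of approximation,'' arXiv preprint, 2024.
\bibitem{Hof} A. J. Hoffman, ``On approximate solutions of systems of linear inequalities,'' \emph{J. Res. Nat. Bur. Standards}, vol. 49, pp. 263--265, 1952.
\bibitem{BC} V. D. Blondel and V. Canterini, ``Undecidable problems for probabilistic automata of fixed dimension,'' \emph{Theory Comput. Syst.}, vol. 36, pp. 231--245, 2003.
\end{thebibliography}

\end{document}
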